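# On the cost of ranking densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ranking rule uses a sample of size $n$ to put all densities in order, and selects the first among the candidates it is offered. Maximum likelihood, least squares and the $L_1$ projection of a histogram are ranking rules. The minimum distance estimate over a Yatracos class is not, because its criterion depends on the competitors. We show that this dependence is necessary. For every ranking rule and every $n$, there are two candidates, one within $\varepsilon$ of the true density, on which the expected $L_1$ error is at least $c\sqrt\varepsilon$. For histograms with $m$ cells, $n\ge m\log m$ and $\varepsilon\ge n^{-1/2}$, the minimax error of ranking rules has exact order $\varepsilon+\sqrt\varepsilon\,(m/(n\log m))^{1/4}$. When $n\ge m^2$, the plain projection over the partition attains this up to a factor $(\log m)^{1/4}$, and its bound extends to all Vapnik-Chervonenkis classes. The lower bounds rest on a multiscale construction of Condorcet cycles.

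AMS Classification: 62G07, 62C20.
Key words and phrases: Density estimation, hypothesis selection, histogram, Yatracos class, Condorcet cycle, minimax lower bound.

# 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, distribution $\mu$ and empirical measure $\mu_n$, and let $\mathcal G$ be a class of candidate densities. We write $\|\cdot\|$ for the $L_1$ norm, and $c,C$ for positive universal constants that may change from line to line. Biau, Cadre, Devroye and Györfi [2] measure the fit of $g\in\mathcal G$ in two ways:

$$\sum_{A\in\mathcal P}\Big|\int_Ag-\mu_n(A)\Big|\qquad\text{and}\qquad\sup_{A\in\mathcal A}\Big|\int_Ag-\mu_n(A)\Big|.\tag{1}$$

Here $\mathcal P$ is a cubic partition and $\mathcal A=\{\{g_1\ge g_2\}:g_1,g_2\in\mathcal G\}$ is the Yatracos class. The first criterion serves to find the complexity of the model. For the density itself they fall back on the second, and their Remark 2 asks whether the first would do.

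The first criterion grades $g$ without knowing what $g$ is competing against. The second changes with $\mathcal G$, and in return its minimizer $\hat g$ over two candidates satisfies

$$\mathbf E\|\hat g-f\|\le3\min_{i=1,2}\|g_i-f\|+\frac C{\sqrt n}\tag{2}$$

(Yatracos [12], Devroye and Lugosi [6, Chapter 6]; for the optimality of the factor 3, see Bousquet, Kane and Moran [3]). This suggests a broader question. *Can any criterion that grades each candidate on its own satisfy an inequality like (2)? If not, how much must be lost?* We prove that none can, and we determine the loss. Roughly speaking, the best achievable error is the geometric mean of the right-hand side of (2) and the error of the histogram.

Negative answers were known for particular criteria. Devroye and Lugosi [6, Chapter 6] treat maximum likelihood and the $L_2$ distance. Aiyer, Mansour, Moran and Shao [1] formalize the evaluation of models by score functions, and show that the log-likelihood score achieves no constant factor in total variation. Theorem 1 below covers all scores at once.

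The closest quantitative results concern estimating $\|g-f\|$ for a single $g$ (Valiant and Valiant [11], Jiao, Han and Weissman [8]) and testing whether it is small (Canonne, Jain, Kamath and Li [4], Kania, Manole, Wasserman and Balakrishnan [9]). A geometric mean appears there too. Indeed, the statistic of [4], used as a score, gives a constant-probability version of our upper bound without its logarithmic gain. The lower bounds of those papers do not apply to rankings, however. A ranking need not estimate any distance, and (2) shows that comparison can be easy where estimation is impossible. Our lower bound has to exploit transitivity. It combines a cycle construction with the duality between priors and approximation used in [4] and in Lepski, Nemirovski and Spokoiny [10].

Section 2 states the bounds for general ranking rules. Section 3 returns to the projection over a partition and to the question of [2]. Section 4 contains the proofs.

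# 2 Selection by ranking

A *ranking rule* associates with the sample, and possibly with some independent randomness, a total order $\prec$ on the set of densities, such that each $\{g\prec g'\}$ is an event. Offered $g_1$ and $g_2$, it selects the smaller one, denoted by $\hat g$. Any score $S(g;X_1,\dots,X_n)$ defines a ranking rule once ties are broken by a fixed order. We assume no additivity, regularity or computability.

**Theorem 1.** *For every $n\ge1$, every $\varepsilon\in(0,1]$ and every ranking rule, there are densities $f,g_1,g_2$ on $[0,1]$, with values in $[1/2,3/2]$, such that*

$$\|g_1-f\|\le\varepsilon,\qquad\|g_2-f\|\ge c\sqrt\varepsilon,\qquad\mathbf P\{g_2\prec g_1\}\ge\frac18.$$

Thus no ranking rule satisfies (2), even if 3 is replaced by an arbitrary constant and $C/\sqrt n$ by an arbitrary sequence tending to zero.

Now let $\mathcal H_m$ be the set of densities on $[0,1]$ that are constant on each of $m$ equal cells, and put

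$$\sigma_{n,m}=\sqrt{\frac m{n\log m}}.$$

**Theorem 2.** *There is a universal $m_0$ such that the following holds for $m\ge m_0$ and $n\ge m\log m$.*

*(a) For every ranking rule and every $\varepsilon\in(0,1]$, there are $f,g_1,g_2\in\mathcal H_m$ with $\|g_1-f\|\le\varepsilon$ and*
$$\mathbf E\|\hat g-f\|\ge c\big(\varepsilon+\sqrt{\varepsilon\,\sigma_{n,m}}\big).$$

*(b) There is a ranking rule such that, for all $f,g_1,g_2\in\mathcal H_m$,*
$$\mathbf E\|\hat g-f\|\le C\big(Y+\sqrt{Y\sigma_{n,m}}\big),\qquad Y=\min_{i=1,2}\|g_i-f\|+\frac1{\sqrt n}.$$

The bounds match for all $\varepsilon\in[n^{-1/2},1]$, and the rule in (b) does not know $\varepsilon$. They also give the exact trade-off between the two terms of an inequality like (2).

**Corollary 1.** *Under the conditions of Theorem 2, suppose that a ranking rule satisfies*
$$\mathbf E\|\hat g-f\|\le\Lambda\min_{i=1,2}\|g_i-f\|+\rho$$
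*on $\mathcal H_m$, with $\Lambda\ge1$. Then $\Lambda\rho\ge c\,\sigma_{n,m}$. Conversely, the factor $C\Lambda$ and the remainder $C\sigma_{n,m}/\Lambda$ are achievable for all $1\le\Lambda\le(m/\log m)^{1/4}$. In particular, the least $\Lambda$ for which $\rho=\Lambda/\sqrt n$ is achievable has order*
$$\Big(\frac m{\log m}\Big)^{1/4}.$$

*Proof.* Write $\sigma=\sigma_{n,m}\le1$, and let $c\le1$ be the constant in (a). Taking $\varepsilon=c^2\sigma/(4\Lambda^2)$ gives $\rho\ge c\sqrt{\varepsilon\sigma}-\Lambda\varepsilon=c^2\sigma/(4\Lambda)$. For the converse, use (b) and $Y+\sqrt{Y\sigma}\le2\Lambda Y+\sigma/\Lambda$, and note that $\Lambda/\sqrt n\le\sigma/\Lambda$ in the stated range. ■

**Remark 1.** The square root in Theorem 1 is optimal for the bounded densities appearing there. Take $S(g)=\int g^2-2\int g\,\mathrm d\mu_n$. Then $S(g)-S(f)$ has mean $\int(g-f)^2$ and variance at most $(6/n)\int(g-f)^2$. Inequality (14) below gives $\mathbf E\int(\hat g-f)^2\le C(\varepsilon+1/n)$, hence $\mathbf E\|\hat g-f\|\le C\sqrt{\varepsilon+1/n}$. ■

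# 3 Projection over a partition

Let $\mathcal P=\{A_j\}$ be any countable measurable partition of $\mathbb R^d$. Put $p_j=\mu(A_j)$ and $\|g\|_{\mathcal P}=\sum_j|\int_{A_j}g|$. Let $\tilde f_n\in\mathcal G$ be a measurable choice minimizing the first criterion in (1) to within $1/n$. Let $V\ge1$ bound the Vapnik-Chervonenkis dimension of the sets of indices

$$\Big\{j:\int_{A_j}g_1\ge\int_{A_j}g_2\Big\},\qquad g_1,g_2\in\mathcal G.$$

These sets enter the analysis only. The estimate never uses them.

**Theorem 3.** *For every density $f$,*
$$\mathbf E\|\tilde f_n-f\|_{\mathcal P}\le C\big(Y+\sqrt{YH}\big),$$
*where*
$$Y=\inf_{g\in\mathcal G}\|g-f\|_{\mathcal P}+\sqrt{\frac Vn}+\sum_j\min\Big(p_j,\frac1n\Big),\qquad H=\sum_j\min\Big(p_j,\sqrt{\frac{p_j}n}\Big).$$

Up to a factor 2, $H$ is the usual bound on the stochastic error of the histogram. If $f$ is supported on $m\le\sqrt{nV}$ cells, then $H\le\sqrt{m/n}$ and the last term of $Y$ is at most $\sqrt{V/n}$. For $f\in\mathcal G$, the projection therefore improves the histogram rate $\sqrt{m/n}$ to $(Vm)^{1/4}/\sqrt n$. For two candidates in $\mathcal H_m$ and $n\ge m^2$, it attains the bound of Theorem 2(b) up to a factor $(\log m)^{1/4}$.

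For the projection, the fourth root persists even in a fixed, correctly specified, one-parameter model.

**Proposition 1.** *For every $\alpha<1/4$, there are a density $f$ on $[-1,1]$ and a segment of densities $\mathcal G=\{f+\theta v:|\theta|\le\theta_0\}$ with the following property. Let $\mathcal P$ consist of the intervals $[jh_n,(j+1)h_n)$, where $h_n=n^{-\delta}$ and $0<\delta\le1/2$. Then $\|\cdot\|_{\mathcal P}$ and $\|\cdot\|$ agree on $\mathcal G-f$, and every exact minimizer $\tilde f_n$ satisfies*
$$\liminf_{n\to\infty}\ h_n^{\alpha}\sqrt n\ \mathbf E\|\tilde f_n-f\|>0.$$

A segment is weakly closed and its Yatracos class is finite, so it meets all the hypotheses of [2]. If the problem in Remark 2 of [2] is read as asking for the rate $\mathrm O(1/\sqrt n)$, its answer is therefore negative. By Theorem 3, the proposition fails for $\alpha>1/4$.

**Remark 2.** Theorem 3 measures the error on the partition. Passing to the $L_1$ norm requires a comparison of the two norms on the model, such as condition (5) of [2]. The logarithmic gain in Theorem 2(b) is proved for two candidates, and we do not claim it for general classes. ■

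# 4 Proofs

## 4.1 Proof of Theorems 1 and 2(a)

Let $M=\lfloor m/2\rfloor$. For $\boldsymbol\theta\in[-1/2,1/2]^M$, let $f_{\boldsymbol\theta}\in\mathcal H_m$ give masses $(1\pm\theta_j)/(2M)$ to cells $2j-1$ and $2j$. Then

$$\|f_{\boldsymbol\theta}-f_{\boldsymbol\theta'}\|=\frac1M\sum_j|\theta_j-\theta_j'|,$$

and $1/2\le f_{\boldsymbol\theta}\le3/2$ when $m$ is even. In a sample of Poisson size with mean $\kappa M$, the pairs of counts are independent. The $j$-th pair has law $P_{\theta_j}$, where

$$P_\theta(x)=e^{-\kappa}\Big(\frac\kappa2\Big)^{x_++x_-}\frac{(1+\theta)^{x_+}(1-\theta)^{x_-}}{x_+!\,x_-!},\qquad x=(x_+,x_-)\in\mathbb N^2.$$

For $0<b\le1/3$, put $G=\{x:b|x_+-x_-|+b^2(x_++x_-)\le1\}$. Call $(\kappa,b,T)$, with $T\ge3$, *admissible* if

$$\kappa b^2\le1,\qquad P_\theta(G^c)\le T^{-2}\ \text{ for }|\theta|\le b,\tag{3}$$

and if, for some $u\ge b$,

$$\log T+\kappa(\cosh u-1)\le u/b.\tag{4}$$

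In the next lemma, $\theta$ is the truth, $a$ a good candidate and $a'$ a bad one.

**Lemma 1.** *Let $(\kappa,b,T)$ be admissible, and let $\eta=2^{-r}\pi/4$ for an integer $r\ge1$. There is a finitely supported random triple $(\theta,a,a')$ in $[-1/2,1/2]^3$ such that, if $X$ has law $P_\theta$ given the triple:*

*(i) $\mathbf E|\theta-a|\le Cb\eta^2$;*

*(ii) $\mathbf P\{|\theta-a'|\ge cb\eta\}\ge c$;*

*(iii) there is a random vector $(X^*,a_1,\dots,a_6)$, with finitely valued $a_k$, such that the law of each $(X^*,a_k,a_{k+1})$, where $a_7=a_1$, is within total variation $C/T$ of the law of $(X,a,a')$.*

The lemma is proved in section 4.2. We deduce the theorems in two steps.

Step 1. Suppose that $(\kappa,b,T)$ is admissible with $\kappa=8n/M$ and $T=KM$, where $K$ is a large universal constant. Take $M$ independent copies of the objects in Lemma 1, written in bold.

Given a vector of counts, place the points uniformly in their cells, shuffle them, and apply the ranking rule to the first $n$. Use a fixed order if there are fewer than $n$ points.

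For the order obtained from $\mathbf X^*$, the six relations $f_{\mathbf a_k}\prec f_{\mathbf a_{k+1}}$ cannot all hold. One of them therefore fails with probability at least $1/6$. By (iii), for the order obtained from $\mathbf X$, the relation $f_{\mathbf a}\prec f_{\mathbf a'}$ fails with probability at least $1/6-CM/T\ge1/6-0.01$.

A Poisson variable of mean $8n$ is less than $n$ with probability at most $e^{-8n}(8e)^n<0.01$. So the relation fails with probability at least $1/6-0.02$ when the order comes from $n$ i.i.d. observations with density $f_{\boldsymbol\theta}$.

By (i), (ii) and the inequalities of Markov and Chebyshev, once $M$ exceeds a universal constant we have, with probability at least $0.98$,

$$\|f_{\mathbf a}-f_{\boldsymbol\theta}\|\le C_1b\eta^2\qquad\text{and}\qquad\|f_{\mathbf a'}-f_{\boldsymbol\theta}\|\ge cb\eta,$$

where $C_1$ is universal. Since $1/6-0.04>1/8$, some value of $(\boldsymbol\theta,\mathbf a,\mathbf a')$ satisfies both bounds and has failure probability at least $1/8$. Choose the least $r\ge1$ with $C_1b\eta^2\le\varepsilon$. We obtain $f,g_1,g_2$ with

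$$\|g_1-f\|\le\varepsilon,\qquad\|g_2-f\|\ge c\min\big(b,\sqrt{\varepsilon b}\big),\qquad\mathbf P\{g_2\prec g_1\}\ge1/8.\tag{5}$$

Step 2. It remains to choose $b$.

For Theorem 1, fix $n$ and let $m=2M$ be large. Take $b=1/3$ and $u=\log(1/\kappa)$. The set $G$ contains $\{x_++x_-\le2\}$, so $P_\theta(G^c)\le\kappa^3=\mathrm O(M^{-3})$. The left side of (4) is at most $\log(KM)+1$, while the right side is $3\log(M/(8n))$. The triple is thus admissible for large $M$, and (5) proves Theorem 1.

For Theorem 2(a), put $L=\log T$. For $m\ge m_0$ we have $\kappa\ge16\log m\ge L\ge1$. Take

$$u=\sqrt{L/\kappa}\le1,\qquad b=\frac1{8\sqrt{\kappa L}}\ge c\,\sigma_{n,m}.$$

Then $b\le u$ and $\kappa b^2\le1$, and (4) holds because its left side is at most $2L$ and $u/b=8L$. For $|\theta|\le b$,

$$\sum_xP_\theta(x)e^{\pm u(x_+-x_-)}=\exp\big(\kappa(\cosh u-1)\pm\kappa\theta\sinh u\big)\le e^{2L}.$$

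Hence $P_\theta\{|x_+-x_-|>6\sqrt{\kappa L}\}\le2e^{-4L}$. Also $P_\theta\{x_++x_->6\kappa\}\le e^{-4\kappa}\le e^{-4L}$. Outside these two events $x\in G$, so (3) holds.

Now (5) proves the claim for $\varepsilon\le\sigma_{n,m}$. For larger $\varepsilon$, take two candidates that are both at distance $\varepsilon$ from $f$. ■

## 4.2 Proof of Lemma 1

For each $x$, we view the joint weights of $(a,a')$ and $\{X=x\}$ as a flow on a graph, and we want this flow to be a sum of cycles of lengths 2 and 3. Short edges with $\theta=a$ create a net current of order $\eta$. Triangles transfer this current to edges twice as long, roughly halving it each time. What is left has order $\eta^2$, and we cancel it by letting $\theta$ differ from $a$.

Put $\alpha(\varphi)=(b/10)\sin\varphi$ and $U(\varphi)=P_{\alpha(\varphi)}$. Thus $U$ is a smooth periodic function with values in $\ell_1(\mathbb N^2)$.

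Step 1 (the cost of a correction). Define a seminorm on $\ell_1(\mathbb N^2)$ by

$$\|v\|_*=\inf_\nu\Big\{\int\Big(1+\frac{|\theta|}b\Big)\mathrm d|\nu|+T\Big\|v-\int P_\theta\,\mathrm d\nu\Big\|_{\ell_1}\Big\},$$

where $\nu$ runs over finitely supported signed measures on $[-1/2,1/2]$. We claim that

$$\|U^{(k)}(\varphi)\|_*\le C\qquad\text{for all real }\varphi\text{ and }0\le k\le3.\tag{6}$$

By the Hahn-Banach theorem, it suffices to bound $\langle\chi,U^{(k)}(\varphi)\rangle$ for real sequences $\chi$ with $\|\chi\|_\infty\le T$ and $|\langle\chi,P_\theta\rangle|\le1+|\theta|/b$ on $[-1/2,1/2]$. The function $\Phi(z)=\langle\chi,P_z\rangle$ is entire, and

$$|\Phi(z)|\le T\exp\Big(\kappa\Big(\frac{|1+z|+|1-z|}2-1\Big)\Big).$$

For $z=\sin\zeta$ one has $|1+z|+|1-z|=2\cosh(\operatorname{Im}\zeta)$. By convexity, the sum is no larger for $z=\frac12\sin\zeta$.

Consequently $\Phi(\frac12\sin\zeta)/(1-\mathrm i\zeta/b)$ is bounded and analytic on the strip $0\le\operatorname{Im}\zeta\le u$. Its modulus is at most 2 on the real line and, by (4), at most $e^{u/b}$ on the upper boundary. By the three lines theorem, it is at most $2e^{(\operatorname{Im}\zeta)/b}$ throughout. Using conjugation for the lower half-plane, we get $|\Phi(\frac12\sin\zeta)|\le4e$ for $|\zeta|\le b$.

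Since $|\arcsin2z|\le\pi|z|$ for $|z|\le1/2$, it follows that $|\Phi|\le4e$ on the disc $|z|\le b/4$. This disc contains $\alpha(\varphi)$ whenever $|\operatorname{Im}\varphi|\le1$. Cauchy's estimates for $\Phi\circ\alpha$ give (6).

Step 2 (pointwise bounds). For $x\in G$ and $|\theta|\le b$,

$$|\partial_\theta\log P_\theta(x)|=\frac{|x_+-x_--\theta(x_++x_-)|}{1-\theta^2}\le\frac9{8b}.$$

So $|U'|\le U/8$ on $G$, and each coordinate of $U$ in $G$ varies by a factor at most $e^{\pi/8}<2$. Therefore

$$3|U'(\varphi)(x)|\le U(\psi)(x)\qquad\text{for all real }\varphi,\psi\text{ and all }x\in G.\tag{7}$$

The Fisher information of $P_\theta$ is $\kappa/(1-\theta^2)$. The Cauchy-Schwarz inequality and (3) thus give

$$\sum_{x\notin G}|U'(\varphi)(x)|\le1/T.\tag{8}$$

Step 3 (the triangles). Let $\eta_i=2^{-i}\pi/4$ for $0\le i\le r$, so that $\eta_r=\eta$. Let $\Gamma=\eta\mathbb Z/2\pi\mathbb Z$ and $Q=|\Gamma|$. For $0\le i\le r$ and $\varphi\in\Gamma$, the edge $e=(i,\varphi)$ joins $s_e=\varphi-\eta_i$ to $t_e=\varphi+\eta_i$. Distinct edges join distinct pairs of vertices.

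Set $\gamma_{-1}=\gamma_r=0$, $\gamma_{r-1}=\eta$, and $\gamma_{i-1}=(\frac12+\eta_i)\gamma_i$ for $1\le i<r$. Set $\beta_r=1$, and $\beta_i=\gamma_i$ for $0\le i<r$. Then

$$2\gamma_{i-1}-\gamma_i=2\eta_i\beta_i\quad(i\ge1),\qquad\gamma_i+2\gamma_{i-1}\le3\beta_i,\qquad\gamma_i\le10\eta^2/\eta_i.\tag{9}$$

The last bound follows from $\gamma_{r-1}\eta_{r-1}=2\eta^2$, the recursion $\gamma_{i-1}\eta_{i-1}=(1+2\eta_i)\gamma_i\eta_i$, and $\prod_{i\ge1}(1+2\eta_i)\le e^{\pi/2}<5$.

Fix $x$. For each $0\le i<r$ and $\varphi\in\Gamma$, put weight $\gamma_i|U'(\varphi)(x)|$ on the directed triangle

$$\varphi-\eta_i\ \to\ \varphi+\eta_i\ \to\ \varphi\ \to\ \varphi-\eta_i$$

if $U'(\varphi)(x)\ge0$, and on its reverse otherwise.

The edge $e=(i,\varphi)$ is the long side of triangle $(i,\varphi)$ if $i<r$, and a short side of the two triangles $(i-1,\varphi\pm\eta_i)$ if $i\ge1$. As functions of $x$, the net flow of the triangles from $s_e$ to $t_e$ and their total load on $e$ are

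$$J_e=\gamma_iU'(\varphi)-\gamma_{i-1}\big(U'(s_e)+U'(t_e)\big),$$
$$\ell_e=\gamma_i|U'(\varphi)|+\gamma_{i-1}\big(|U'(s_e)|+|U'(t_e)|\big).$$

Put $R_e=J_e-\beta_i(U(s_e)-U(t_e))$. For $i\ge1$, expand about $\varphi$. The terms in $U'(\varphi)$ cancel by (9), and those in $U''(\varphi)$ cancel by symmetry. Using (6), (9) and $\eta_i\beta_i\le\gamma_{i-1}$, we get

$$\|R_e\|_*\le C(\gamma_{i-1}\eta_i^2+\beta_i\eta_i^3)\le C\eta^2\eta_i.$$

For $i=0$, we have directly $\|R_e\|_*\le C\gamma_0\le C\eta^2$. These bounds are summable in $i$. We can therefore write $R_e=\int P_\theta\,\mathrm d\nu_e+D_e$ with

$$\sum_e\Big\{\int\Big(1+\frac{|\theta|}b\Big)\mathrm d|\nu_e|+T\|D_e\|_{\ell_1}\Big\}\le CQ\eta^2.\tag{10}$$

Step 4 (the triple). Superscripts $\pm$ denote positive and negative parts. Define a measure $w$ on $[-1/2,1/2]\times\Gamma^2$, supported on the edges, by

$$w(\cdot,s_e,t_e)=\beta_i\delta_{\alpha(s_e)}+\nu_e^+,\qquad w(\cdot,t_e,s_e)=\beta_i\delta_{\alpha(t_e)}+\nu_e^-.$$

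By (9) and (10), its mass $W$ lies between $2Q$ and $CQ$. Draw $(\theta,s,t)$ from $w/W$, and put $a=\alpha(s)$ and $a'=\alpha(t)$.

On the terms with weight $\beta_i$ we have $\theta=a$. On the others, $|\theta-a|\le b+|\theta|$. Thus (10) gives (i).

At least half of the $\varphi\in\Gamma$ satisfy $|\cos\varphi|\ge1/2$. For the corresponding edges $e=(r,\varphi)$,
$$|\alpha(t_e)-\alpha(s_e)|=(b/5)|\cos\varphi|\sin\eta\ge b\eta/20.$$
Since $\beta_r=1$, this gives (ii).

Step 5 (the cycle). The law of $(X,s,t)$ is $F/W$, where $F_x(s,t)=\int P_\theta(x)\,w(\mathrm d\theta,s,t)$. By construction, $F(s_e,t_e)-F(t_e,s_e)=J_e-D_e$. Enlarge $F$ to

$$\tilde F(s_e,t_e)=F(s_e,t_e)+D_e^++\ell_e\mathbf 1_{G^c},\qquad\tilde F(t_e,s_e)=F(t_e,s_e)+D_e^-+\ell_e\mathbf 1_{G^c}.$$

By (8), (9) and (10), the added mass is at most $CQ/T$. After normalization, $\tilde F$ is thus within total variation $C/T$ of $F/W$.

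The net flow of $\tilde F_x$ along $e$ is exactly $J_e(x)$. Moreover, $\tilde F_x\ge\ell_e(x)$ in both directions of $e$. For $x\notin G$ this holds by definition. For $x\in G$, (7) and (9) give $\ell_e(x)\le\beta_i\min_\psi U(\psi)(x)$, which suffices.

Subtracting the weighted triangles from $\tilde F_x$ therefore leaves a nonnegative symmetric flow, that is, a sum of cycles of length 2. So each $\tilde F_x$ is a nonnegative combination of directed cycles of lengths 2 and 3.

Choose a pair $(X^*,\text{cycle})$ with probability proportional to the weight of the cycle times its length. Start at a uniformly chosen vertex $s_1$ of the cycle, and follow it through $s_2,\dots,s_7$. Then $s_7=s_1$, and the law of each $(X^*,s_k,s_{k+1})$ is the normalized $\tilde F$. Taking $a_k=\alpha(s_k)$ proves (iii). ■

## 4.3 Proof of Theorem 2(b)

We estimate without bias a band-limited substitute for the absolute value, a device going back to [10]. The bandwidth is chosen cell by cell, so that the variance of a score difference is controlled by its mean. We will use the following consequence of the Cauchy-Schwarz inequality:

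$$\sum_j|t_j|\le\Sigma+\Big(\Sigma\sum_jb_j\Big)^{1/2},\qquad\text{where }\Sigma=\sum_j\min\big(|t_j|,t_j^2/b_j\big).\tag{11}$$

Step 1 (the rule). Let $n'=n/8$, and let $\tau,\tau'$ be independent Poisson variables with mean $n'$. Let $N_j$ and $N_j'$ be the counts of cell $A_j$ among the first $\tau$ and the next $\tau'$ observations. If $\tau+\tau'>n$, the rule returns a fixed order. This event has probability at most $1/n$, so at a cost of $2/n$ we may pretend that the observations are always available. The counts are then independent Poisson variables with means $\lambda_j=n'\mu(A_j)$.

When $\tau'\le n$, put

$$\hat\lambda_j=2N_j'+\frac{16n}m,\qquad w_j=\frac{\hat\lambda_j}{18n},\qquad b_j=\Big(\frac{\hat\lambda_j}{1+\frac12\log(1/w_j)}\Big)^{1/2},$$

so that $\sum_jw_j\le1$. Rank densities by the score

$$S(g)=\sum_j\rho_j\Big(n'\int_{A_j}g,\ N_j\Big),\qquad\rho_j(a,N)=\int_0^{1/b_j}\frac{1-\operatorname{Re}\{e^{-\mathrm i\omega a}(1+\mathrm i\omega)^N\}}{\omega^2}\,\mathrm d\omega.$$

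The integrand is at most $(N+|a|)^2(1+1/b_j)^N$ in modulus, which justifies the exchanges of integrals below.

Since $\mathbf P\{N_j'<\lambda_j/2\}\le e^{-\lambda_j/8}$, the probability that some $\hat\lambda_j<\lambda_j$ is at most $me^{-2n/m}$. This is at most $n^{-1/2}$ because $n/m\ge\log m$. We may therefore condition on counts $(N_j')$ with $\tau'\le n$ and $\hat\lambda_j\ge\lambda_j$ for all $j$. For these,

$$b_je^{\lambda_j/b_j^2}\le e\sqrt{18n},\qquad\sum_jb_j\le\sqrt{18n}\Big(2\sqrt{\frac m{\log m}}+m^{1/4}\Big)\le Cn\sigma_{n,m}.\tag{12}$$

For the second bound, apply the Cauchy-Schwarz inequality separately to the cells with $w_j\le m^{-1/2}$ and to the at most $\sqrt m$ others.

Step 2 (mean and variance). If $N$ is Poisson with mean $\lambda$, then $\mathbf E(1+\mathrm i\omega)^N=e^{\mathrm i\omega\lambda}$. Hence $\mathbf E\rho_j(a,N)=\psi_j(\lambda-a)$, where

$$\psi_j(t)=\int_0^{1/b_j}\frac{1-\cos\omega t}{\omega^2}\,\mathrm d\omega=|t|\int_0^{|t|/b_j}\frac{1-\cos y}{y^2}\,\mathrm dy.$$

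This function lies between two universal multiples of $\min(|t|,t^2/b_j)$. Also $\psi_j'(0)=0$, $|\psi_j'|\le2$, and $|\psi_j^{(k)}|\le b_j^{1-k}$ for $k\ge2$. Thus

$$|\psi_j^{(k)}(t)-\psi_j^{(k)}(0)|\le2b_j^{-k}\min(b_j,|t|),\qquad k\ge1.$$

If a function of $N$ has at most exponential growth and mean $\phi(\lambda)$, its variance is $\sum_{k\ge1}\lambda^k\phi^{(k)}(\lambda)^2/k!$. This is Parseval's identity for the Charlier polynomials. With $t=\lambda_j-a$, it gives, by (12),

$$\operatorname{Var}\{\rho_j(a,N_j)-\rho_j(\lambda_j,N_j)\}\le4e^{\lambda_j/b_j^2}\min(b_j^2,t^2)\le C\sqrt n\,\psi_j(t).$$

Summing over cells, we obtain $S(g)-S(f)=\Psi(g)+Z(g)$, where

$$\Psi(g)=\sum_j\psi_j\Big(n'\int_{A_j}(f-g)\Big),\qquad\mathbf EZ(g)^2\le C\sqrt n\,\Psi(g).\tag{13}$$

Step 3 (selection). We have $|Z|\le\Psi/2+Z^2/(2\Psi)$, with $0/0=0$. Since $\hat g$ minimizes $\Psi+Z$,

$$\Psi(\hat g)\le3\min_{i=1,2}\Psi(g_i)+2\sum_{i=1,2}\frac{Z(g_i)^2}{\Psi(g_i)}.\tag{14}$$

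As $\Psi(g)\le Cn\|g-f\|$, (13) and (14) give $\mathbf E\Psi(\hat g)\le CnY$. The result follows from (11), (12) and Jensen's inequality. ■

## 4.4 Proof of Theorem 3

Let $\mathcal Q\subset\ell_1$ be the set of vectors of cell probabilities of the members of $\mathcal G$, and let $\tilde q$ be the vector of $\tilde f_n$. Extend the sample to an infinite sequence, and let $N_j$ be the cell counts in an initial segment of independent Poisson length with mean $n$. They are independent Poisson variables with means $\lambda_j=np_j$, and

$$\mathbf E\sum_j|N_j-n\mu_n(A_j)|\le\sqrt n.\tag{15}$$

Put $D(q)=\sum_j|N_j-nq_j|$ and $B=\sum_j\min(p_j,1/n)$.

Step 1. We show that, whatever the number of cells,

$$\mathbf E\sup_{q\in\mathcal Q}|D(q)-\mathbf ED(q)|\le C\sqrt{nV}.\tag{16}$$

By separability, we may take $\mathcal Q$ countable. Introduce an independent copy $(N_j')$ and independent random signs $\epsilon_j$, and put $w_j=N_j-N_j'$. We have

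$$|N_j-nq_j|-|N_j'-nq_j|=w_j\int_0^1\operatorname{sgn}(N_j'+yw_j-nq_j)\,\mathrm dy,$$

where $\operatorname{sgn}0=1$. By symmetrization, the left side of (16) is at most

$$\int_0^1\mathbf E\sup_q\Big|\sum_j\epsilon_jw_j\operatorname{sgn}(N_j'+yw_j-nq_j)\Big|\,\mathrm dy.$$

For any fixed thresholds $(r_j)$, the sets $\{j:nq_j>r_j\}$ have dimension at most $V$. Indeed, if they shatter $I$ and $q^J$ picks out $J\subset I$, then $\{j\in I:q_j^J\ge q_j^{I\setminus J}\}=J$.

For a class of dimension at most $V$, chaining and Dudley's covering bound [7], applied to the probability measure proportional to $(w_j^2)$, bound the expectation over the signs by $C(V\sum_jw_j^2)^{1/2}$. Since $\mathbf E\sum_jw_j^2=2n$, (16) follows.

Step 2. Let $k_j$ be the least median of $N_j$. Then $|k_j-\lambda_j|\le1$ (Choi [5]), and $k_j\le2\lambda_j$ by Markov's inequality. Hence $|k_j-\lambda_j|\le\min(\lambda_j,1)$. Put

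$$e_j(a)=\mathbf E|N_j-a|-\mathbf E|N_j-k_j|\ge0,\qquad\mathcal E(q)=\sum_je_j(nq_j).$$

The function $\mathcal E$ differs from $\mathbf ED$ by a constant, and $\mathcal E(q)\le n\|q-p\|_{\ell_1}+nB$. By (15), (16) and the definition of $\tilde f_n$,

$$\mathbf E\,\mathcal E(\tilde q)\le CnY.\tag{17}$$

Suppose that $\lambda_j\ge1$. By Stirling's formula, every nonnegative integer within $2\sqrt{\lambda_j}$ of $k_j$ has probability at least $c/\sqrt{\lambda_j}$. At a noninteger $y>0$, $|e_j'(y)|$ is at least twice the probability that $N_j$ lies strictly between $k_j$ and $y$. Integrating, we obtain

$$e_j(nq_j)\ge c\min\big(t_j,t_j^2/\sqrt{\lambda_j}\big),\qquad t_j=(|nq_j-k_j|-1)^+.$$

Finally, $\sum_{\lambda_j\ge1}\sqrt{\lambda_j}\le nH$, so (11) gives

$$n\|q-p\|_{\ell_1}=2\sum_j(\lambda_j-nq_j)^+\le4nB+2\sum_{\lambda_j\ge1}t_j\le4nB+C\big(\mathcal E(q)+\sqrt{nH\mathcal E(q)}\big).$$

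Take $q=\tilde q$, and use (17) and Jensen's inequality. ■

## 4.5 Proof of Proposition 1

In this proof, constants may depend on $\alpha$. We may assume that $\alpha\ge1/6$. Put $\gamma=1/2-\alpha\in(1/4,1/3]$, and choose $0<\beta<4\gamma-1$, so that $\beta<\gamma$. Define

$$f(x)=\tfrac12\big(\beta x^{\beta-1}\mathbf 1_{(0,1)}(x)+\mathbf 1_{(-1,0)}(x)\big),\qquad v(x)=\gamma x^{\gamma-1}\mathbf 1_{(0,1)}(x)-\mathbf 1_{(-1,0)}(x).$$

With $\theta_0=\beta/2$, we have $\theta_0|v|\le f$ and $\int v=0$. The function $v$ does not change sign within a cell, so both norms of $\theta v$ equal $2|\theta|$.

Write $h=h_n$ and $v_j=\int_{A_j}v$, and discard the cells with $p_j=0$. For cells inside $[0,1]$, $v_j$ has order $h^\gamma(j+1)^{\gamma-1}$ and $p_j$ has order $h^\beta(j+1)^{\beta-1}$. For the other cells, $|v_j|\le Cp_j\le Ch$. Since $\beta<4\gamma-1$, it follows that

$$\sum_j\frac{v_j^2}{\sqrt{p_j}}\le C\sqrt h,\qquad\sum_j\frac{|v_j|}{\sqrt{p_j}}\le\frac C{\sqrt h}.$$

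Moreover,
$$v_0=h^\gamma,\qquad\sum_{j>0}v_j^2\le h\int_h^\infty\gamma^2x^{2\gamma-2}\,\mathrm dx\le\frac{h^{2\gamma}}3,\qquad\sum_{j<0}v_j^2\le h.$$

Let $\tau=c_0h^{-\alpha}/\sqrt n$ and $s_j=\operatorname{sgn}(p_j+\tau v_j-\mu_n(A_j))$. The criterion is convex in $\theta$, with subgradient $\sum_jv_js_j$ at $\tau$. If this sum is negative, every minimizer is at least $\tau$.

The Berry-Esseen inequality gives $|\mathbf Es_j|\le C(n\tau|v_j|+1)/\sqrt{np_j}$. Since $n\ge h^{-2}$, for $c_0$ small and $n$ large,

$$\sum_j|v_j|\,|\mathbf Es_j|\le Cc_0h^\gamma+C\sqrt h\le h^\gamma/10.$$

In particular, $\mathbf P\{s_0=-1\}\ge0.45$.

The $s_j$ are nonincreasing functions of distinct multinomial counts, so their covariances are nonpositive. Treating $j>0$ and $j<0$ separately, we see that $Z=\sum_{j\ne0}v_js_j$ has variance at most $(h^\gamma/\sqrt3+\sqrt h)^2\le0.4h^{2\gamma}$ for large $n$. Cantelli's inequality gives

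$$\mathbf P\{Z\ge h^\gamma\}\le\frac{0.4}{0.4+0.81}<0.34.$$

The subgradient is therefore negative with probability at least $0.1$, and $\mathbf E\|\tilde f_n-f\|\ge\tau/5$. ■
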